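# Compounding of Agent State Errors in Non-Markovian Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandak, Shah, Borkar and Dodhia judge an agent state by the error $\varepsilon$ with which it predicts the next observation. They bound the error of the Q-learning limit by $\varepsilon H^2$, where $H=1/(1-\gamma)$. We ask when prediction errors really compound with the horizon. Consider uniformly positive kernels whose dependence on the past beyond $k$ steps is at most $v_k$. The worst-case error is of order $\varepsilon H$ if and only if $\sum_k v_k/\sqrt k<\infty$. Under this condition, the worst-case loss of the learnt policy is of order $\varepsilon H$ for sliding windows, but of order $\min\{H,\varepsilon H+\varepsilon^3H^2\}$ for general recursive agents. Learning with horizon $\varepsilon^{-2}$ gives every agent a long-run loss of $O(\varepsilon)$ per step.

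## 1. Introduction

Building on the agent design framework of Dong, Van Roy and Zhou [2], Chandak et al. [1] studied Q-learning when the law of the next observation is a continuous function of the infinite past. The learner keeps a finite agent state
$$S_{n+1}=f(S_n,U_n,O_{n+1}) \tag{1.1}$$
and treats it as Markov. Suppose that $(S_n,U_n)$ predicts $O_{n+1}$ to within $\varepsilon$ in total variation. Theorem 3 of [1] then places the limit $Q^*$ of Q-learning within $\varepsilon H^2$ of the optimal Q-values. This motivates $\varepsilon$ as a design criterion, and Lemma 5 of [1] shows that sliding windows can make it arbitrarily small.

One factor of $H$ counts the rewards. The other allows each prediction error to corrupt the whole future, although a continuous kernel gradually forgets its past. How fast must the environment forget for the second factor to disappear? And are all agents with the same $\varepsilon$ then equally good?

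We answer these questions for uniformly positive kernels with modulus of continuity $v_k$.

1. The worst-case error of $Q^*$ is of order $\varepsilon H$ exactly when
$$\sum_{k\ge1}v_k/\sqrt k<\infty. \tag{1.2}$$
This covers environments whose value functions have unbounded span as $H\to\infty$.

2. Agents with the same $\varepsilon$ are not equally good. Under (1.2), the policy learnt on a window loses $O(\varepsilon H)$. A general recursion (1.1) can lose a further $\varepsilon^3H^2$, even when the environment has memory one, and it cannot lose more.

3. Under (1.2), learning with $H=\varepsilon^{-2}$ gives every agent a long-run loss of $O(\varepsilon)$ per step. Without (1.2), no choice of $H$ does so.

For $v_k=(k+1)^{-\beta}$, the following worst-case orders are exact up to constants.

| | $\beta>1/2$ | $0<\beta<1/2$ |
|---|---|---|
| Error of $Q^*$ | $\varepsilon H$ | $\min\{H,\varepsilon H^{3/2}\}$ |
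| Policy loss, windows | $\varepsilon H$ | $\min\{H,\varepsilon H^{3/2}\}$ |
| Policy loss, all agents | $\min\{H,\varepsilon H+\varepsilon^3H^2\}$ | $\min\{H,\varepsilon H^{3/2}\}$ |

The bound of [1] is a form of the simulation lemma [4]. Its refinement for approximate information states [5] replaces one factor $H$ by the span of a value function. For $1/2<\beta<1$ that span can be of order $H^{1-\beta}$, so this route gives at best $\varepsilon H^{2-\beta}$. Finite-memory approximations under filter stability or dependent noise are treated in [3, 6, 7]. The exponent $3/2$ is familiar from variance arguments [8].

The closest work without control concerns chains of infinite order. Stability of their stationary law under changes of the kernel is proved in [9], assuming summable variations or a Dobrushin condition. The exponent $\beta=1/2$ is the known boundary for uniqueness of that law [10, 11, 13], and [12] gives mixing rates above it. These results concern a single chain, whereas here a policy chosen by optimization can exploit the error.

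We borrow three ideas: dyadic comparison of resolvents from Maxwell and Woodroofe [14], blocks of geometrically growing length from [13, 15], and hierarchies of majorities from [11, 16]. The main new step is Lemma 3, which makes the first idea work for the nonlinear Bellman equation under arbitrary policies. That a shorter horizon can help an inaccurate model was observed in [17, 18].

Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 treats the choice of horizon, and Section 5 lists what remains open. One construction is deferred to the Appendix.

## 2. The compounding of errors

### 2.1 The model and the error criteria

The action space $\mathcal U$ and observation space $\mathcal O$ are finite. A *letter* is a pair $(u,o)$, and a *past* is a left-infinite sequence of letters. The past $X_n$ at time $n$ ends with $(U_{n-1},O_n)$. We write $xw$ for $x$ followed by the finite word $w$, and $x\sim_k y$ if $x,y$ share their last $k$ letters.

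Given everything up to $U_n$, the observation $O_{n+1}$ has law $p(\cdot\mid X_n,U_n)$. With $d_{TV}$ equal to half the $\ell^1$ distance, let
$$\operatorname{var}_k(p)=\sup_{u,\;x\sim_ky}d_{TV}\big(p(\cdot\mid x,u),p(\cdot\mid y,u)\big).$$
Fix $0<\eta\le1/32$ and a positive nonincreasing sequence $v_k\to0$ with $v_0\le1$. The class $\mathcal K$ consists of the kernels with $p\ge\eta$ and $\operatorname{var}_k(p)\le v_k$ for all $k$.

The reward is $r_{n+1}=r(U_n,O_{n+1})\in[0,1]$. It does not involve $S_n$, so different agents face the same task. The optimal Q-values given the whole past are denoted by $\widehat Q(x,u)$.

As in [1], the data come from a stationary process driven by an exploration policy $\phi(u\mid s)$, with every pair $(s,u)$ having positive probability. Put
$$q(o\mid s,u)=P(O_{n+1}=o\mid S_n=s,U_n=u).$$
This is an average of values of $p$, so $q\ge\eta$. We call the Markov decision process defined by $(f,q,r)$ the *model*. Its Q-values solve
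$$Q^*(s,u)=\sum_o q(o\mid s,u)\big[r(u,o)+\gamma V^*(f(s,u,o))\big],\qquad V^*=\max_uQ^*(\cdot,u).$$
This $Q^*$ is the limit of Q-learning identified in [1, Theorem 1] and [3, Theorem 2.1]. We use only the equation.

Write $sw$ for the agent state reached from $s$ by reading $w$. A pair $(x,s)$ is *$\varepsilon$-accurate* if
$$d_{TV}\big(p(\cdot\mid xw,u),q(\cdot\mid sw,u)\big)\le\varepsilon\quad\text{for all } w,u,$$
including the empty word. This is the hypothesis of [1, Theorem 3], imposed on the continuations of $(x,s)$.

A *window agent* stores the last $N\ge1$ letters. For such an agent we always take $s$ to be the last $N$ letters of $x$. The pair is then automatically $v_N$-accurate.

The *error* at $(x,s)$ is $\max_u|Q^*(s,u)-\widehat Q(x,u)|$. The *loss* is $\max_u\widehat Q(x,u)$ minus the expected discounted reward that a policy greedy for $Q^*$ earns in the true environment from $(x,s)$. Let $\mathsf E(\varepsilon,H)$ and $\mathsf L(\varepsilon,H)$ be their suprema over all choices above with $p\in\mathcal K$ and $(x,s)$ $\varepsilon$-accurate. Let $\mathsf E_w,\mathsf L_w$ be the suprema over window agents only.

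Throughout, $H\ge2$ and $0<\varepsilon\le v_1/2$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\eta$ and $(v_k)$.

### 2.2 Multiscale analysis

For a rate $\lambda\in(0,1]$, let $V_\lambda$ and $\widehat Q_\lambda$ be the optimal values and Q-values of the environment with discount factor $1-\lambda$. View $r$ as a function of the last letter of a past. Write $\operatorname{sp}=\sup-\inf$, and set
$$\rho_\lambda=\lambda V_\lambda,\qquad h_\lambda=(1-\lambda)V_\lambda,\qquad g_\lambda=r+h_\lambda,\qquad D_\lambda=\operatorname{sp}V_\lambda.$$
On quantities indexed by a rate, an integer subscript $j$ stands for the rate $2^{-j}$. In particular, $g_0=r$.

**Lemma 1.** *If $\mu\le\lambda$, then $\inf\rho_\lambda\le\rho_\mu\le\sup\rho_\lambda$. The same holds for the model, on any set of states closed under $f$.*

*Proof.* Every policy satisfies
$$Er_{t+1}\le E\big[V_\lambda(X_t)-(1-\lambda)V_\lambda(X_{t+1})\big], \tag{2.1}$$
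with equality for a $\lambda$-optimal policy. Multiply by $(1-\mu)^t$ and sum. The right side becomes
$$V_\lambda(X_0)+(\lambda-\mu)\sum_{t\ge1}(1-\mu)^{t-1}EV_\lambda(X_t).$$
The coefficients are nonnegative and add up to $\lambda/\mu$, which gives both bounds. The proof for the model is identical. ∎

It follows that $\mu D_\mu\le\lambda D_\lambda$, and hence $D_{j+1}\le2D_j$.

Consider a process $(X_t,U_t)$ adapted to a filtration $(\mathcal F_t)$, with $X_{t+1}=X_t(U_t,O_{t+1})$. Call it *$\alpha$-perturbed* if the conditional law $p_t$ of $O_{t+1}$ given $\mathcal F_t$ satisfies
$$p_t\ge\eta,\qquad d_{TV}\big(p_t,p(\cdot\mid X_t,U_t)\big)\le\alpha.$$
The actions are arbitrary and $X_0$ may be random, so the property survives time shifts.

Let $F$ be a function of the past, or of the past and the agent state, with value $F_t$ at time $t$. Its *drift* is $b_t=E[F_{t+1}\mid\mathcal F_t]-F_t$. Let $\nabla_tF$ be the span of the possible values of $F_{t+1}$ given $\mathcal F_t$, as $O_{t+1}$ ranges over $\mathcal O$.

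Define the *gap* $A_\lambda(t)=V_\lambda(X_t)-\widehat Q_\lambda(X_t,U_t)\ge0$. The Bellman equation gives
$$E[g_\lambda(X_{t+1})\mid\mathcal F_t]-h_\lambda(X_t)=\rho_\lambda(X_t)-A_\lambda(t)+e_\lambda(t),\qquad |e_\lambda(t)|\le\alpha\nabla_tg_\lambda, \tag{2.2}$$
where $e_\lambda(t)$ is the effect of replacing $p$ by $p_t$. For $\gamma=1-\lambda$ and $X_0=x$, summation yields
$$\sum_t\gamma^tEr_{t+1}=V_\lambda(x)+\sum_t\gamma^tEe_\lambda(t)-\Lambda,\qquad \Lambda:=\sum_t\gamma^tEA_\lambda(t). \tag{2.3}$$

We therefore need to bound $\nabla_tg_\lambda$. We bound it on average along the trajectory, in terms of the gaps incurred.

**Lemma 2.** *Suppose that $F_t$ stays in an interval of length $D$. Let $1=a_0\ge a_1\ge\dots\ge0$ be summable. For either choice of sign,*
$$\sum_ta_tE(\nabla_tF)^2\le\frac2\eta\Big(D^2+2D\sum_ta_tEb_t^{\pm}\Big).$$

*Proof.* Assume $0\le F\le D$. Every observation has conditional probability at least $\eta$, so
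$$\tfrac\eta2(\nabla_tF)^2\le\operatorname{Var}(F_{t+1}\mid\mathcal F_t)\le E[F_{t+1}^2\mid\mathcal F_t]-F_t^2+2Db_t^-.$$
Summation by parts gives $\sum_ta_t(EF_{t+1}^2-EF_t^2)\le D^2$. For the other sign, replace $F$ by $D-F$. ∎

Put $\sigma_J=1+\sum_{j=0}^J2^{-j/2}D_j$.

**Lemma 3.** *Let $k=2^J$, $\lambda\le1/k$ and $\alpha\sqrt k\le1$. For an $\alpha$-perturbed process, write*
$$\|F\|^2=\sum_{t<k}E(\nabla_tF)^2,\qquad \mathcal A_\lambda=\sum_{t<k}EA_\lambda(t),\qquad B=\sqrt k\,\sigma_J+D_\lambda.$$
*Then $\|g_\lambda\|\le c_1\big(B+\sqrt{B\mathcal A_\lambda}\big)$, where $c_1\ge1$ depends only on $\eta$.*

*Proof.* Constants in this proof depend only on $\eta$. Let $\mu$ range over the rates $1,\frac12,\dots,2^{-J},\lambda$, and put
$$M=\max_\mu\|g_\mu\|<\infty,\qquad Z=\mathcal A_\lambda+D_\lambda+M.$$
By Cauchy–Schwarz, $\sum_{t<k}E|e_\mu(t)|\le\alpha\sqrt k\,M\le M$.

Let $j\le J$ and $\mu\le2^{-j}$. Subtracting two copies of (2.2) cancels the reward. Hence the drift of $h_\mu-h_j$ is
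$$b_t=(\rho_\mu-\rho_j)(X_t)-A_\mu(t)+A_j(t)+e_\mu(t)-e_j(t).$$
By Lemma 1, $|\rho_\mu-\rho_j|\le2^{-j}D_j$.

First take $\mu=\lambda$. Telescoping gives $\sum_{t<k}Eb_t\le D_\lambda+D_j$. So the gaps at rate $2^{-j}$ are controlled by those at rate $\lambda$:
$$\mathcal A_j\le2k2^{-j}D_j+2Z.$$
For any $\mu\le2^{-j}$ in our list, we now discard the nonpositive term $-A_\mu(t)$ and obtain
$$\sum_{t<k}Eb_t^+\le3k2^{-j}D_j+4Z.$$

We have $\operatorname{sp}(h_{j+1}-h_j)\le3D_j$ and $\operatorname{sp}(h_\lambda-h_J)\le D_\lambda+D_J\le B$. Lemma 2 with $a_t=I\{t<k\}$ therefore gives
$$\|h_{j+1}-h_j\|\le C\big(\sqrt k\,2^{-j/2}D_j+\sqrt{D_jZ}\big)\quad(j<J),\qquad \|h_\lambda-h_J\|\le C\big(B+\sqrt{BZ}\big).$$
Since $D_j\le2^{j/2}\sigma_J$, we have $\sum_{j<J}\sqrt{D_j}\le C\sqrt B$. Also $\|g_0\|\le\sqrt k$. By the triangle inequality,
$$M\le C\big(B+\sqrt{BZ}\big)\le C'\big(B+\sqrt{B\mathcal A_\lambda}\big)+M/2.$$
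Rearranging proves the lemma. ∎

Lemma 3 bounds fluctuations in terms of spans. Conversely, changing the remote past is itself a small perturbation, so fluctuations bound spans. Condition (1.2) lets us combine the two bounds.

**Proposition 4.** *Assume (1.2) and let $p\in\mathcal K$. Then $\sup_J\sigma_J\le C$, and*
$$D_\lambda\le C\Big(1+\sum_{1\le k\le1/\lambda}\operatorname{var}_k(p)\Big)\le C'\lambda^{-1/2}.$$

*Proof.* Put $\kappa_J=2^{J/2}\operatorname{var}_{2^J}(p)$. By Cauchy condensation, there is $j_0\ge1$, depending only on $\eta$ and $(v_k)$, such that $c_1\sum_{J\ge j_0}\kappa_J\le1/32$. Fix $n\ge j_0$, and let $\lambda=2^{-n}$ and $\gamma=1-\lambda$. Define
$$\operatorname{osc}_k=\sup_{x\sim_ky}\big(V_\lambda(x)-V_\lambda(y)\big).$$

Let $x\sim_ky$, where $k=2^J$ and $j_0\le J\le n$. Start the environment at $y$. When the word produced so far is $W_t$, play a fixed optimal action for the past $xW_t$. Then $X_t=xW_t$ is a $\operatorname{var}_k(p)$-perturbed process with zero gaps. Since $xW_k\sim_{2k}yW_k$, (2.2) gives
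$$V_\lambda(y)\ge E\Big[\sum_{t<k}\gamma^tr_{t+1}+\gamma^kV_\lambda(yW_k)\Big]\ge V_\lambda(x)-\sum_{t<k}E|e_\lambda(t)|-\gamma^k\operatorname{osc}_{2k}.$$
By Cauchy–Schwarz and Lemma 3,
$$\operatorname{osc}_k\le\gamma^k\operatorname{osc}_{2k}+c_1\kappa_J\big(2^{J/2}\sigma_J+D_n\big).$$
For $J=n$ the first term on the right is at most $\operatorname{osc}_k/2$. Iterating down to $j_0$ gives
$$\operatorname{osc}_{2^{j_0}}\le2c_1\sum_{J=j_0}^n\kappa_J2^{J/2}\sigma_J+D_n/16. \tag{2.4}$$

Now let $x,y$ be arbitrary and $k=2^{j_0}$. Use the same action rule for $k$ steps from both pasts. Any fixed observation sequence has probability at least $\eta^k$ in both runs. The two words can thus be coupled to agree with at least that probability. Hence
$$D_n\le k+\eta^k\operatorname{osc}_k+(1-\eta^k)D_n,$$
that is, $D_n\le k\eta^{-k}+\operatorname{osc}_k$. With (2.4) and $C_0=2k\eta^{-k}$, this gives
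$$D_n\le C_0+4c_1\sum_{J=j_0}^n\kappa_J2^{J/2}\sigma_J. \tag{2.5}$$
This also holds for $n<j_0$, because $D_n\le2^n$.

Multiply (2.5) by $2^{-n/2}$ and sum over $n\le n'$. Since $\sum_{i\ge0}2^{-i/2}<4$, we get $\sigma_{n'}\le1+4C_0+\sigma_{n'}/2$. This bounds $\sigma_{n'}$ uniformly.

Substituting back into (2.5) proves the first bound on $D_\lambda$ for dyadic rates, by monotonicity of $\operatorname{var}_k(p)$. Lemma 1 extends it to all rates at the cost of a factor two. The second bound follows from
$$\sqrt k\,v_k\le\sum_{i=1}^kv_i/\sqrt i\le C. \tag{2.6}$$
∎

**Remark 1.** The span bound is sharp. Let actions and observations be $\pm1$, let $r=(1+o)/2$, and let $O_{t+1}$ have mean $\frac12\sum_{k\ge1}(v_{k-1}-v_k)U_{t-k}$. Pasts with all actions $+1$ and all actions $-1$ differ in value by $\frac12\sum_t\gamma^tv_t$.

### 2.3 Upper bounds

From now on, $\lambda=1-\gamma=1/H$.

**Theorem 5.** *Under (1.2),*
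$$\mathsf E\le C\varepsilon H,\qquad \mathsf L\le C(\varepsilon H+\varepsilon^3H^2),\qquad \mathsf L_w\le C\varepsilon H.$$

*Proof.* We first show that every $\alpha$-perturbed process with $\alpha^2H\le1$ satisfies
$$\sum_t\gamma^tE\nabla_tg_\lambda\le C\big(H+H^{3/4}\sqrt\Lambda\big). \tag{2.7}$$
Cut time into blocks of length $k=2^J\in(H/2,H]$. Then $\frac14\le\gamma^k\le e^{-1/2}$, and $B\le C\sqrt H$ by Proposition 4. Let $\mathcal A^{(i)}$ be the expected total gap in block $i\ge0$. By Lemma 3, that block contributes at most $C\gamma^{ik}\big(H+H^{3/4}\sqrt{\mathcal A^{(i)}}\big)$. Since $\sum_i\gamma^{ik}\mathcal A^{(i)}\le4\Lambda$, Cauchy–Schwarz gives (2.7).

Fix an $\varepsilon$-accurate pair $(x,s)$. All pairs $(xw,sw)$ are then $\varepsilon$-accurate too.

*The error.* Suppose first that $\varepsilon^2H\le1$. Run the model from $s$ under any policy, and append the resulting letters to $x$. This is an $\varepsilon$-perturbed process. By (2.7),
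$$\sum_t\gamma^tE|e_\lambda(t)|\le C(\varepsilon H+\varepsilon^2H^{3/2})+\Lambda\le C'\varepsilon H+\Lambda.$$
By (2.3), no policy earns more than $V_\lambda(x)+C'\varepsilon H$ in the model. A policy with zero gaps earns at least $V_\lambda(x)-C'\varepsilon H$. Thus
$$|V^*(s)-V_\lambda(x)|\le C\varepsilon H. \tag{2.8}$$

If $\varepsilon^2H>1$, apply what was just proved at the rate $\mu=\varepsilon^2$ to all pairs $(xw,sw)$. The range of $\rho_\mu$ has length $\mu D_\mu\le C\varepsilon$. So one interval of length $C'\varepsilon$ contains both this range and the normalized model values at rate $\mu$ on $\{sw\}$. By Lemma 1, it also contains $\lambda V_\lambda(x)$ and $\lambda V^*(s)$. This proves (2.8) for all $H$.

Subtracting the Bellman equations for $Q^*$ and $\widehat Q$ adds at most $\varepsilon\operatorname{sp}g_\lambda\le\varepsilon H$. Hence $\mathsf E\le C\varepsilon H$.

*The loss of a general agent.* Run the greedy policy in the true environment. This process is $0$-perturbed, so (2.7) holds for every $H$. By (2.3), the loss equals $\Lambda$.

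Let $\delta_t=V^*(S_t)-V_\lambda(X_t)$. By (2.8), $|\delta_t|\le\Delta:=C\varepsilon H$. Subtracting the two Bellman equations at the greedy action gives
$$\delta_t\le\gamma E[\delta_{t+1}\mid\mathcal F_t]+\varepsilon\nabla_t\delta+\varepsilon\nabla_tg_\lambda-A_\lambda(t). \tag{2.9}$$
Put $T=\varepsilon\sum_t\gamma^tE\nabla_t\delta$ and $G=\varepsilon\sum_t\gamma^tE\nabla_tg_\lambda$. Summing (2.9) with weights $\gamma^t$ gives $\Lambda\le\Delta+T+G$.

By (2.9), the drift of $\delta$ also satisfies $b_t^-\le\lambda\Delta+\varepsilon\nabla_t\delta+\varepsilon\nabla_tg_\lambda$. Cauchy–Schwarz and Lemma 2 with $a_t=\gamma^t$ yield
$$T^2\le C\varepsilon^2H\Delta\,(\Delta+T+G).$$
By the arithmetic–geometric mean inequality, $T\le C\varepsilon^2H\Delta+\Delta+G$. By (2.7), $G\le C(\varepsilon H+\varepsilon^2H^{3/2})+\Lambda/4$. Combining these bounds,
$$\Lambda\le C\big(\varepsilon H+\varepsilon^2H^{3/2}+\varepsilon^3H^2\big).$$
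The middle term is the geometric mean of the other two, so it can be dropped.

*The loss of a window agent.* We may assume $\varepsilon\le v_N$, where $N$ is the window length. By the previous part, we may also assume $\varepsilon^2H>1$.

Regard $q$ as a kernel $\tilde p$ on pasts. Each of its rows averages $p$ over pasts with the same last $N$ letters. Hence $\tilde p\in\mathcal K$, and $\operatorname{var}_k(\tilde p)=0$ for $k\ge N$. Proposition 4 and (2.6) give
$$\operatorname{sp}V^*\le C\sqrt N\le C'/\varepsilon.$$

Now exchange the roles of the two kernels. Relative to $\tilde p$, the true process under the greedy policy is $\varepsilon$-perturbed and has zero gaps. Apply Lemma 3 to $\tilde p$ on blocks of length $k=2^J\in(\varepsilon^{-2}/2,\varepsilon^{-2}]$. Here $B\le C\sqrt k$, so each block contributes at most $C\varepsilon k$ to $\sum_tE|e_\lambda(t)|$.

Since $\sum_i\gamma^{ik}\le2H/k$, (2.3) shows that the policy earns at least $V^*(s)-C\varepsilon H$. Together with (2.8), this finishes the proof. ∎

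## 3. Worst-case environments and agents

All environments in this section have finite memory. Under exploration, each example is an irreducible finite Markov chain, so its stationary law is unique.

### 3.1 Slowly fading memory

We hide a small effect of the actions just outside the window and let the environment amplify it. Observations are pairs $(\xi,z)$, with *input* $\xi\in\{\pm1\}$ and *output* $z$ in a finite set.

An *amplifier of range $N$* consists of a score $\psi(z)\in[0,1]$ and a kernel $p_0\ge1/8$ for the next output. The kernel depends only on the last $N$ observations and satisfies $\operatorname{var}_k(p_0)\le v_k/2$. When it is fed inputs $\xi_1,\xi_2,\dots$ from any past, we require two properties.

- **(A1)** $E\psi(z_t)$ is nondecreasing in the inputs.
- **(A2)** For i.i.d. inputs of mean $\theta$ and all $t>N$, $E\psi(z_t)$ equals a number $m(\theta)$ that does not depend on the past.

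**Lemma 6.** *Given an amplifier of range $N$, suppose that $\varepsilon\le v_N/2$ and $|\theta|+\varepsilon\le1/2$. Put $d=m(\theta+\varepsilon)-m(\theta)$. Then*
$$\min\{\mathsf E_w,\mathsf L_w\}\ge\gamma^{2N+1}Hd/4.$$
*In the same example, the greedy policy loses at least $d/4$ per step in the long run.*

*Proof.* Assume $d>0$, and let $\mathcal U=\{\pm1\}$. Draw $\xi_{t+1}$ with mean $\theta+\varepsilon U_{t-N-1}$, and independently draw $z_{t+1}$ from $p_0$. This kernel is at least $1/32$. Its variation is at most $\varepsilon+v_k/2\le v_k$ for $k\le N$, and zero for $k>N$. So it lies in $\mathcal K$.

Use the window of length $N$ and uniform exploration. The action $U_{t-N-1}$ lies outside the window at time $t$ and has not yet affected any observation. It is therefore independent of $(S_t,U_t)$. In the model, the inputs are thus i.i.d. with mean $\theta$ whatever the actions, and the agent is $\varepsilon$-accurate.

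Start from a past whose actions are all $+1$. Let $\Psi_0$ be the expected discounted score in the model. Let $\Psi_\pm$ be the expected discounted score in the environment under the constant action $\pm1$. Under that action the inputs have mean $\theta\pm\varepsilon$ from time $N+2$ on. By (A1) and (A2), both $\Psi_+-\Psi_0$ and $\Psi_+-\Psi_-$ are at least $\Gamma:=\gamma^{2N+1}Hd$.

Take
$$r=\tfrac12\psi(z)+\tfrac{\Gamma}{4H}I\{u=-1\}.$$
The greedy policy always plays $-1$. It earns $\Psi_0/2+\Gamma/4$ in the model and $\Psi_-/2+\Gamma/4$ in the environment. The true optimum is at least $\Psi_+/2$, which proves the first claim. In the long run, playing $+1$ is better by at least $d/2-\Gamma/(4H)\ge d/4$ per step. ∎

**Theorem 7.**

*(a) For every modulus, $\min\{\mathsf E_w,\mathsf L_w\}\ge c\,\varepsilon H$.*

*(b) If (1.2) fails, then $\min\{\mathsf E_w,\mathsf L_w\}/(\varepsilon H)\to\infty$ as $\varepsilon\to0$ and $H\to\infty$.*

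*(c) If $v_k=(k+1)^{-\beta}$ with $0<\beta<1/2$, then $\mathsf E,\mathsf E_w,\mathsf L,\mathsf L_w\asymp\min\{H,\varepsilon H^{3/2}\}$.*

*Proof.* Fix $J\ge0$ and define $w_0,\dots,w_J\ge0$ by $\sum_{j=i}^Jw_j=v_{3^i}/2$. Let $z_{t+1}\in\{\pm1\}$ have mean
$$\sum_{j=0}^Jw_j\operatorname{sgn}(\xi_t+\dots+\xi_{t-3^j+1}),$$
and let $\psi(z)=(1+z)/2$. The $k$-th variation is at most $\sum_{j:3^j>k}w_j\le v_k/2$. This is therefore an amplifier of range $3^J$.

For $J=0$ we have $m(\theta)=\frac12+v_1\theta/4$, and Lemma 6 with $\theta=0$ gives (a).

A sum of $L$ independent fair signs has mean absolute value at least $\sqrt{L/3}$. Differentiating the product measure at $\theta=0$ and summing by parts gives
$$m'(0)=\frac12\sum_{j=0}^Jw_jE|\xi_1+\dots+\xi_{3^j}|\ge c\sum_{j=0}^J3^{j/2}v_{3^j}.$$
By Lemma 6, the lower limit in (b) is at least $m'(0)/4$ for every $J$. If (1.2) fails, this is unbounded in $J$, which proves (b).

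For the upper bound in (c), run the same policy in the model and in the environment. The relative entropy per step is at most $\eta^{-1}\sum_o(p-q)^2\le2\varepsilon^2/\eta$. By the chain rule and Pinsker's inequality, the laws of the first $t$ letters differ by at most $\varepsilon\sqrt{t/\eta}$. The returns therefore differ by at most
$$\varepsilon\eta^{-1/2}\sum_{t\ge1}\gamma^{t-1}\sqrt t\le\varepsilon\eta^{-1/2}H^{3/2}.$$
This bounds the error, and twice this bounds the loss. Both are also at most $H$.

For the lower bound, put $R=\min\{H,\varepsilon^{-2}\}$, so that the target is $\varepsilon H\sqrt R$. If $R$ is below the constant $R_0$ of Lemma 10 in the Appendix, use (a). Otherwise that lemma supplies an amplifier with $N\le2H$ and $d\ge c\varepsilon\sqrt R$. Since $\gamma^{2N+1}\ge4^{-5}$, Lemma 6 gives the result. ∎

### 3.2 Recursive agents

The cubic term arises as follows. The model predicts an extra reward of order $\varepsilon$ per step in some set of agent states, worth $\varepsilon H$ in total. It also predicts that a drift of order $\varepsilon$ will carry the agent there in about $\varepsilon^{-2}$ steps. The agent will pay about $\varepsilon^3H$ per step for this journey. If the true drift points the other way, it keeps paying forever.

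**Theorem 8.** *For every modulus, $\mathsf L\ge c\min\{H,\varepsilon H+\varepsilon^3H^2\}$. When $\varepsilon^2H>2^8$, an environment of memory one attains this bound.*

*Proof.* If $\varepsilon^2H\le2^8$, use Theorem 7(a). Otherwise put
$$\kappa=2^{-11}\min\{1,\varepsilon^3H\},\qquad \ell=\lfloor1/\varepsilon\rfloor.$$

*The environment.* Actions are pairs $(a,\tau)\in\{0,1\}\times\{\pm1\}$. The observation $O_{t+1}\in\{\pm1\}$ has mean $\varepsilon\tau_{t-1}$. This kernel has memory one and lies in $\mathcal K$. Any two of its rows are within $\varepsilon$, so every pair $(x,s)$ of every agent is $\varepsilon$-accurate. The reward is
$$r=\tfrac14(1+o)+\tfrac14I\{\tau=-1\}+\kappa I\{a=0\}.$$

*The agent.* The states are $0,\dots,\bar s$, where $\bar s\ge\ell+3$ and $He^{-\varepsilon\bar s/4}\le1$. If $s\le\ell$ and $a=0$, the state does not change. Otherwise it moves to $s+o$, clipped to $[0,\bar s]$.

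The exploration policy draws $a$ uniformly. Independently, it draws $\tau$ with mean $1/4$ if $s\le\ell+1$ and mean $3/4$ otherwise.

*The model.* Given $S_{t-1}$, the variable $\tau_{t-1}$ is independent of $(a_{t-1},O_t)$, and hence of $S_t$. Moreover, $|S_t-S_{t-1}|\le1$. So the mean of $q(\cdot\mid s,u)$ does not depend on $u$ and lies in $[\varepsilon/4,3\varepsilon/4]$. It equals $\varepsilon/4$ for $s\le\ell$ and $3\varepsilon/4$ for $s\ge\ell+3$.

Since $\tau$ does not affect the model's transitions, the greedy policy takes $\tau=-1$. We claim that it takes $a=1$ at every $s\le\ell$. Measure rewards by their shortfall from the largest mean reward in the model, $\frac12+\kappa+\frac{3\varepsilon}{16}$. If $a=0$ were optimal at some $s\le\ell$, staying there forever would be optimal. Its discounted shortfall is $\varepsilon H/8$.

Compare this with taking $a=1$ exactly when the state is at most $\ell$. The state then follows a clipped walk with drift at least $\varepsilon/4$. The shortfall is at most $\kappa+\varepsilon/8$ per visit to $\{0,\dots,\ell+2\}$, and zero elsewhere.

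Let $\Phi(s)=e^{-\varepsilon s/4}$. The inequality $\cosh y-y\sinh y\le1-y^2/2$ gives
$$E[\Phi(S_{t+1})\mid S_t]\le(1-\varepsilon^2/32)\Phi(S_t)+\Phi(\bar s).$$
Thus $\sum_t\gamma^tE\Phi(S_t)\le64\varepsilon^{-2}$. Since $\Phi\ge1/2$ on $\{0,\dots,\ell+2\}$, the total shortfall is at most
$$128\,\varepsilon^{-2}(\kappa+\varepsilon/8)<\varepsilon H/8.$$
This proves the claim.

*The true performance.* Start at $s=0$, from a past whose last action has $\tau=-1$. Under the greedy policy the observations are i.i.d. with mean $-\varepsilon$, and $S_t$ is their clipped walk. By monotone coupling, $S_t$ is dominated by the walk's stationary law, which is proportional to $\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^s$. Hence, for all $t$,
$$P(S_t>\ell)\le e^{-2\varepsilon(\ell+1)}<1/2.$$
The constant action $(0,-1)$ produces the same law of observations and always collects $\kappa$. So the greedy policy loses at least $\kappa/2$ in expectation at every step, and at least $\kappa H/2$ in total. Since $\varepsilon H\le\varepsilon^3H^2$ here, the theorem follows. ∎

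Theorems 5, 7 and 8 prove every entry of the table in Section 1.

**Remark 2.** At $H=\varepsilon^{-3}$, this agent has Q-values with relative error $O(\varepsilon)$, yet its policy loses a fixed amount per step. No window agent can do this under (1.2). The prediction criterion of [1] cannot distinguish the two designs.

## 4. Choice of the learning horizon

Suppose now that the objective is the long-run average reward, and that $H$ is a tuning parameter of Q-learning. The *average loss* is the best upper limit of $n^{-1}\sum_{t\le n}Er_t$ over all policies, minus its lower limit under the greedy policy. Let $\overline{\mathsf L}(\varepsilon,H)$ be its supremum over the same choices as for $\mathsf L$.

**Theorem 9.**

*(a) Under (1.2), $\overline{\mathsf L}(\varepsilon,\varepsilon^{-2})\asymp\varepsilon$. If (1.2) fails, then $\inf_H\overline{\mathsf L}(\varepsilon,H)/\varepsilon\to\infty$ as $\varepsilon\to0$.*

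*(b) If $v_k=(k+1)^{-\beta}$ with $1/2<\beta<1$, then*
$$\overline{\mathsf L}(\varepsilon,H)\asymp\min\{1,\ \varepsilon+H^{-\beta}+\varepsilon^3H\}.$$

*(c) If $v_k=(k+1)^{-\beta}$ with $0<\beta<1/2$, then $\overline{\mathsf L}(\varepsilon,H)\asymp1$.*

*Proof.* Summing (2.1) shows that no policy has average reward above $\sup\rho_\lambda$. The discounted return of the greedy policy, as a function of $(x,s)$, satisfies (2.1) with equality. At every reachable pair it is at least $\inf V_\lambda-\mathsf L$. So the greedy policy has average reward at least $\inf\rho_\lambda-\lambda\mathsf L$. Consequently,
$$\overline{\mathsf L}\le(D_\lambda+\mathsf L)/H.$$
Proposition 4, Theorem 5 and $\overline{\mathsf L}\le1$ now give all the upper bounds.

The lower bounds in (a), and the term $\varepsilon$ in (b), follow from the last assertion of Lemma 6 and the majority amplifiers of Theorem 7. The proof of Theorem 8 gives the term $\min\{1,\varepsilon^3H\}$ when $\varepsilon^2H>2^8$. Otherwise that term is $O(\varepsilon)$. For (c), use Lemmas 6 and 10 with $R=\varepsilon^{-2}$, or the lower bound $c\varepsilon$ if $R<R_0$.

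It remains to obtain the term $H^{-\beta}$. Let $N=\lceil H\rceil$, with actions and observations $\pm1$. Give $O_{t+1}$ the mean $v_NU_{t-N}/2$, and take
$$r=\tfrac14(1+o)+\tfrac18v_NI\{u=-1\}.$$
The window of length $N$ is exact. Playing $+1$ in place of $-1$ costs $v_N/8$ now and gains $v_N/4$ after $N$ steps. Since $\gamma^N<1/2$, the greedy policy plays $-1$. Its average loss is $v_N/8\ge cH^{-\beta}$. ∎

In case (b), the optimal order $\varepsilon$ is attained exactly when $\varepsilon^{-1/\beta}\lesssim H\lesssim\varepsilon^{-2}$. Shorter horizons miss delayed rewards, and longer ones let the agent pursue gains that exist only in its model. The two exponents meet at $\beta=1/2$.

## 5. Future directions

### 5.1 The critical modulus

For $v_k=(k+1)^{-1/2}$, Theorem 7(b) rules out the order $\varepsilon H$, but we have not determined the exact order. Our lower bounds also let the environment depend on $\varepsilon$ and $H$. A characterization for a single fixed kernel remains open.

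### 5.2 The assumption of positivity

The bound $p\ge\eta$ enters in Lemma 2, in the coupling step of Proposition 4 and in the entropy estimate of Theorem 7. The resulting constants are large, and kernels with zeros are not covered. Measuring accuracy and continuity in Hellinger distance may allow a weaker assumption.

## Appendix A. A cascade of majorities

**Lemma 10.** *Let $v_k=(k+1)^{-\beta}$ with $0<\beta<1/2$. There are $c,R_0>0$ with the following property. Whenever $R_0\le R\le\varepsilon^{-2}$, some amplifier of range $N\le2R$ and some $\theta$ satisfy the hypotheses of Lemma 6 with $d\ge c\,\varepsilon\sqrt R$.*

*Proof.* Choose an integer $K$ with $K^{1-2\beta}\ge8$. For a large integer $K_0$, to be fixed in terms of $\beta$, put
$$L_j=K_0K^j,\qquad w_j=\tfrac12(2L_j)^{-\beta}\qquad(j\ge1).$$
Let $R_0=L_1$. Choose $J\ge1$ with $L_J\le R<KL_J$, and set $N=2L_J$.

*Construction.* The output is $z=(y,\zeta)\in\{0,1\}\times\{\pm1\}$, with score $(1+\zeta)/2$. The $y_t$ are independent fair bits. The *level* $\ell_t$ is the number of consecutive ones at the start of $y_{t-1},y_{t-2},\dots$, capped at $J$. With $\operatorname{sgn}0=0$, define
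$$\chi_J(t)=\operatorname{sgn}\sum_{i=1}^{L_J}\xi_{t-i},\qquad \chi_j(t)=\operatorname{sgn}\sum_{i=1}^{L_j}\zeta_{t-i}I\{\ell_{t-i}=j\}\quad(1\le j<J).$$
Give $\zeta_t$ the conditional mean $w_{j+1}\chi_{j+1}(t)$ if $\ell_t=j<J$, and mean zero if $\ell_t=J$. Every output has probability at least $1/8$. The sign $\chi_j(t)$ depends on at most the last $2L_j$ observations.

Consider two pasts that share $k$ letters. If both have level $J$, their kernels agree. If both have level $j<J$, their kernels agree when $k\ge2L_{j+1}$, and otherwise differ by at most $w_{j+1}\le v_k/2$. If the levels differ, both are at least $k$, and the kernels differ by at most $w_{k+1}\le v_k/2$.

Generate $\zeta_t$ from independent uniform variables $\omega_t$, setting $\zeta_t=1$ when $2\omega_t-1$ is below the prescribed mean. Induction on $t$ gives (A1). Unrolling the levels shows that, for $t>N$, $\zeta_t$ is a fixed function of $(\xi,y,\omega)$ on $[t-N,t]$. Here we use $J+\sum_{j\le J}L_j\le N$. This gives (A2).

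Fix $t>N$. At $\theta=0$, the map $(\xi,\omega)\mapsto(-\xi,1-\omega)$ preserves the law and almost surely reverses $\zeta_t$ and each $\chi_j(t)$. Thus $m(0)=1/2$. By monotonicity, $E[\chi_j(t)\mid y]\ge0$ for $\theta\ge0$. Keeping only level zero, we obtain
$$m(\theta)-m(0)\ge\frac{w_1}2E[\chi_1(t)I\{\ell_t=0\}]\ge\frac{w_1}2\Big(\frac12-2P(\chi_1(t)\ne1)\Big). \tag{A.1}$$

*Propagation of the input bias.* Let the inputs have mean $\theta_0=12/\sqrt{L_J}$. Let $G_j$ be the event that $\chi_j=1$ throughout
$$I_j=\Big[t-\sum_{1\le i<j}L_i,\ t\Big].$$
This interval contains at most $L_j$ times.

The event $G_J$ involves at most $2L_J$ consecutive inputs. It occurs if all their centred partial sums are below $6\sqrt{L_J}$ in absolute value. Kolmogorov's maximal inequality gives $P(G_J^c)\le1/18$.

Now let $1\le j<J$ and $t'\in I_j$. On $G_{j+1}$, the sum defining $\chi_j(t')$ agrees with the sum obtained by generating each of its $\zeta$'s with the fixed mean $w_{j+1}$. The latter sum has expectation $\mu_j=L_j2^{-j-1}w_{j+1}$. It is a function of at most $2L_j$ independent pairs $(y,\omega)$, and changing one pair changes it by at most $2(j+2)$.

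McDiarmid's inequality bounds the probability of a downward deviation $\mu$ by $\exp(-2\mu^2/(nb^2))$, for a function of $n$ independent variables with differences at most $b$. Since $\mu_j^2/L_j\ge K_0^{1-2\beta}2^j/(32K)$, a union bound over $I_j$ gives
$$P(G_{j+1}\setminus G_j)\le K_0K^j\exp\Big(-\frac{K_0^{1-2\beta}\,2^j}{128K(j+2)^2}\Big).$$
The sum of these bounds over all $j\ge1$ tends to zero as $K_0\to\infty$. Choose $K_0$ so that it is at most $1/16$. Then $P(G_1^c)\le1/8$, and (A.1) gives
$$m(\theta_0)-m(0)\ge w_1/8$$
for every $J$.

*Choice of $\theta$.* Recall that $\varepsilon\le L_J^{-1/2}$. Since $\beta<1/2$, taking $K_0$ large also ensures $\varepsilon\le v_N/2$ and $\theta_0+\varepsilon\le1/2$ for every $J$.

Put $n=\lceil\theta_0/\varepsilon\rceil\le13/(\varepsilon\sqrt{L_J})$. As $m$ is nondecreasing, some $\theta\in\{0,\varepsilon,\dots,(n-1)\varepsilon\}$ satisfies
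$$m(\theta+\varepsilon)-m(\theta)\ge\frac{w_1}{8n}\ge c\,\varepsilon\sqrt R.$$
∎
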